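# INVERSE ECCENTRIC VERTEX PROBLEM ON MINOR-CLOSED CLASSES OF NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse eccentric vertex problem asks for a cheapest change of edge lengths, within given bounds, after which no vertex is farther from a given vertex $s$ than a given vertex $t$. We prove a dichotomy for this problem under the weighted $l_1$ norm on every minor-closed class of simple undirected graphs. If the class contains all chains of triangles or all double fans with leaves, then the problem is NP-hard. Otherwise it can be solved exactly in quasi-polynomial time. Assuming the Exponential Time Hypothesis, the second case cannot be improved to polynomial time, even for networks that become forests when one vertex is deleted. In contrast, under the weighted $l_\infty$ norm and the weighted bottleneck-type Hamming distance, we solve the problem in strongly polynomial time on all undirected networks.

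**Key words:** *eccentricity, inverse problem, graph minors, dichotomy, quasi-polynomial time*

**Mathematics Subject Classification:** *90C27, 05C83, 90C60*

## 1 Introduction

Let $G(V,E,\mathbf c)$ be a connected simple undirected network with $n$ vertices, $m$ edges and nonnegative lengths $\mathbf c$, and let $d_{\mathbf c}$ denote shortest path distance. Each edge has a weight $w_e\ge0$ and bounds $0\le a_e\le c_e\le b_e$. All data are rational, and $|I|$ denotes the binary length of the input. For an origin $s$ and a destination $t\ne s$, the inverse eccentric vertex problem is

$$\begin{array}{ll}\min & f(\mathbf c,\hat{\mathbf c})\\ \text{s.t.}& d_{\hat{\mathbf c}}(s,v)\le d_{\hat{\mathbf c}}(s,t)\quad\forall v\in V,\\ & a_e\le\hat c_e\le b_e\quad\forall e\in E.\end{array}\tag{1.1}$$

We study three objectives:

(I) the weighted $l_1$ norm, $\sum_e w_e|\hat c_e-c_e|$;

(II) the weighted $l_\infty$ norm, $\max_e w_e|\hat c_e-c_e|$;

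(III) the weighted bottleneck-type Hamming distance, which is the largest weight of a modified edge.

Nguyen and Chassein [14] introduced the problem under the $l_1$ norm. They solved it on trees and cycles and proved it NP-hard on cacti. Tayyebi and Aman [17] solved (I) and (II) on trees and proved strong NP-hardness of (I) on bipartite networks. They asked for efficient algorithms on further networks and for a study of (III).

For (I), we show that two families of graphs account for the hardness on minor-closed classes.

- The *chain of triangles* $\Delta_k$ consists of a path with $k$ edges and, for each edge, a new vertex adjacent to both its endpoints.
- The *double fan with leaves* $D_k$ consists of a path with $k$ vertices, two further vertices adjacent to every vertex of the path, and one pendant leaf at each vertex of the path.

An *apex forest* is a graph that becomes a forest when one vertex is deleted.

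**Theorem 1.1.** *Consider the problem (1.1) under the weighted $l_1$ norm on a minor-closed class $\mathcal G$.*

(a) *If $\mathcal G$ contains every $\Delta_k$ or every $D_k$, then the problem is NP-hard.*

(b) *Otherwise it can be solved in time $2^{(\log n)^{O(1)}}|I|^{O(1)}$, with constants depending on $\mathcal G$.*

(c) *Apex forests fall under (b). Unless the Exponential Time Hypothesis (ETH) fails, no algorithm solves the problem on them in time $|I|^{o(\log|I|)}$.*

Thus the problem is polynomial on trees and NP-hard on networks that are two vertex deletions away from a forest. At one deletion, under ETH, it is neither polynomial nor NP-hard. For (II) and (III) no restriction on the graph is needed: Theorem 6.2 gives strongly polynomial algorithms.

Section 2 discusses related work, and Section 3 reformulates the problem. Section 4 proves (b), Section 5 proves (a) and (c), and Section 6 treats (II) and (III). Section 7 lists the questions that remain.

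## 2 Literature review

The study of inverse shortest path problems goes back to Burton and Toint [3]. Ahuja and Orlin [1] showed that inverse linear programs under the $l_1$ and $l_\infty$ norms are again linear programs. The problem (1.1) is nonconvex in general, because the paths that witness its constraints are not prescribed. On a tree these paths are unique, which makes the minimum cost flow reduction of [17] possible. The papers [14, 17] are the closest to ours.

Our algorithm is a dynamic program over piecewise linear functions, a method studied on trees by Kolmogorov, Pock and Rolinek [9]. The difficulty is to bound the number of pieces. We adapt the halving argument behind Gusfield's $n^{O(\log n)}$ bound for parametric shortest paths [6]. We also use the monotonicity of submodular minimizers [18], Sauer's lemma [16], Nef's local view of polyhedra [13], and a theorem of Huynh, Joret, Micek, Seweryn and Wollan on graphs without a long ladder [7].

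Carstensen [4] showed that Gusfield's bound is tight; see also [5, 12]. These constructions gain one digit of the parameter each time their size is tripled. We borrow this pattern for Theorem 1.1(c), where it yields a bound on running time. The test in Section 6 resembles the two-pass algorithm of McMillan and Dill [10] for acyclic timing constraints.

## 3 A formulation by potentials

Write $r^+=\max\{r,0\}$. For each edge $e$, define the convex functions

$$\psi_e(r)=\begin{cases}w_e(|r|-c_e)^+&|r|\le b_e,\\ \infty&\text{otherwise},\end{cases}\qquad \chi_e(r)=\begin{cases}w_e(c_e-r)^+&r\ge a_e,\\ \infty&\text{otherwise}.\end{cases}$$

For a function $q$ on the vertices, put $\Psi(q)=\sum_{uv\in E}\psi_{uv}(q(u)-q(v))$.

**Lemma 3.1.** *Under the weighted $l_1$ norm, the problem (1.1) is equivalent to minimizing*

$$\Psi(q)+\sum_{v\ne s}\chi_{pred(v)v}\big(q(pred(v))-q(v)\big)\tag{3.1}$$

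*over all $q\ge0$ with $q(t)=0$ and all spanning trees rooted at $s$, where $pred(v)$ is the parent of $v$.*

*Proof.* Given a feasible $\hat{\mathbf c}$, take a shortest path tree and $q(v)=d_{\hat{\mathbf c}}(s,t)-d_{\hat{\mathbf c}}(s,v)$. Then $|q(u)-q(v)|\le\hat c_{uv}$, with equality on tree edges. So (3.1) is at most the cost of $\hat{\mathbf c}$.

Conversely, suppose that (3.1) is finite. Put $\hat c_{uv}=|q(u)-q(v)|$ on tree edges and $\hat c_{uv}=\max\{c_{uv},|q(u)-q(v)|\}$ on the others. Then $d_{\hat{\mathbf c}}(s,v)=q(s)-q(v)$. Hence $\hat{\mathbf c}$ is feasible, and its cost equals (3.1). □

**Remark 3.2.** Replace every $q(v)$ by $\lfloor q(v)+\theta\rfloor$, for a single uniformly random $\theta\in[0,1)$. Each value and each difference is rounded to an adjacent integer and keeps its mean. Thus a piecewise linear function of a value or a difference, with integer breakpoints, is preserved in expectation. In particular, for integer data and a fixed tree, (3.1) is a linear program whose optimum, if finite, is an integer.

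## 4 Inverse eccentric vertex problem under the weighted $l_1$ norm: the algorithm

### 4.1 Value functions

We first make all $a_e$ and $w_e$ positive. Scale the data to integers, and put
$$W=\sum_e(w_e+1)(b_e-a_e+1),\qquad \varepsilon=\frac1{10(m+n)W}.$$
Add $\varepsilon$ to every $a_e,c_e,b_e,w_e$, and require $q(t)=n\varepsilon$ in (3.1).

**Lemma 4.1.** *The perturbed problem is feasible if and only if the original one is. An optimal tree of the perturbed problem is optimal for the original one.*

*Proof.* Add $\varepsilon$ to all lengths of an original optimal solution, and let $d'$ be the new distance from $s$. The potential $d'(t)+n\varepsilon-d'$ is nonnegative, so $\mathrm{OPT}'\le\mathrm{OPT}+\varepsilon W$.

Conversely, round a perturbed optimal solution as in Remark 3.2 and keep its tree. Only the upper bounds $b_e$ and the condition $q(t)=0$ can fail, with total probability at most $(m+n)\varepsilon<1$. The expected original cost, computed without the bounds, is at most $\mathrm{OPT}'+\varepsilon W$. Since $\mathrm{OPT}\le W$, some feasible outcome costs at most
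$$\frac{\mathrm{OPT}+2\varepsilon W}{1-(m+n)\varepsilon}<\mathrm{OPT}+1.$$
By integrality it is optimal. □

For the rest of this section, $a_e,w_e>0$. Let $H$ be a subgraph with a set $B$ of *terminals*. Its other vertices are *inner*. For $S\subseteq B$ and $x\in\mathbb R^B$, define the *value function*
$$F_H^S(x)=\min\{\Psi(q)+\Xi(q):q\ge0,\ q|_B=x\},$$
where $\Psi$ is summed over $E(H)$ and
$$\Xi(q)=\sum_{v\in(V(H)\setminus B)\cup S}\ \min_{uv\in E(H)}\chi_{uv}(q(u)-q(v)).$$
For each $v$ in this sum, we choose one minimizing $u$ as its *parent*. Passing to a parent strictly increases $q$. Hence the ancestors of an inner vertex lead to a terminal, and $q\le\max_{\beta\in B}x_\beta$. The perturbed problem is to minimize $F_G^{\{t\}}(x_s,n\varepsilon)$ over $x_s$, with $B=\{s,t\}$.

The next lemma shows that lengthening and shortening may use different potentials.

**Lemma 4.2.** *Let $h\ge0$ and $h|_B=x$.*

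(a) *If $\delta\ge h$ and $\delta|_B=x$, then $F_H^S(x)\le\Psi(\delta)+\Xi(h)$.*

(b) *Let $\lambda_e\in[c_e,b_e]$. If $h(u)\le x_\beta+\lambda(P)$ for every path $P$ from a terminal $\beta$ to a vertex $u$, then $F_H^S(x)\le\sum_ew_e(\lambda_e-c_e)+\Xi(h)$.*

*Proof.* Assume that the right-hand sides are finite.

(a) Put $\lambda_{uv}=\max\{c_{uv},|\delta(u)-\delta(v)|\}$. Consider the functions $q$ with $h\le q\le\delta$ for which no term of $\Xi(q)$ exceeds the corresponding term of $\Xi(h)$. They form a nonempty compact set. Choose one with the largest sum of values.

Suppose that $q(u)-q(v)>\lambda_{uv}$. Then $q(v)<q(u)-\lambda_{uv}\le\delta(v)$, so $v$ is inner. Raise $q(v)$ to $q(u)-\lambda_{uv}$. Now $u$ is a parent of $v$ at no cost, and no other term of $\Xi$ increases. This contradicts the choice of $q$. Therefore $\Psi(q)\le\Psi(\delta)$.

(b) Apply (a) with $\delta(u)=\min_\beta\{x_\beta+d_\lambda(\beta,u)\}$. □

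Call an edge $uv$ *stretched* if $|q(u)-q(v)|>c_{uv}$. Call a path *steep* if $q$ increases by at least $c_e$ along each of its edges $e$.

**Lemma 4.3.** *Let $q$ attain a finite value $F_H^S(x)$.*

(a) *Every stretched edge lies on a steep path that starts at a terminal.*

(b) *If $S=\emptyset$ and all inner values are positive, then $\Xi(q)=0$, and $q$ minimizes $\Psi$ among all real functions equal to $x$ on $B$.*

*Proof.* (a) Take $h=q$ and $\lambda_{uv}=\max\{c_{uv},|q(u)-q(v)|\}$. The inequalities of Lemma 4.2(b) hold, with equality only for steep paths. If a stretched edge $e$ lay on no such path, decreasing $\lambda_e$ slightly would contradict optimality.

(b) Let $\ell(v)$ be the number of parent steps from $v$ to a terminal, and put $h=q-\eta\ell\ge0$ for a small $\eta>0$. Then $\Xi(h)<\Xi(q)$, unless both are zero. If some $\delta'$ with $\delta'|_B=x$ has $\Psi(\delta')<\Psi(q)$, a small step from $q$ towards $\delta'$ gives $\delta\ge h$ with $\Psi(\delta)<\Psi(q)$. Either improvement contradicts Lemma 4.2(a). □

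### 4.2 Three lemmas on piecewise linear functions

A family of hyperplanes *describes* a set if membership of a point depends only on its signs ($+$, $0$ or $-$) with respect to the family. The *complexity* of the set is the least size of such a family. The complexity of a function with values in $\mathbb R\cup\{\infty\}$ is that of its epigraph.

The dimension will always be bounded. Then $N$ hyperplanes have $N^{O(1)}$ sign classes. By overlaying arrangements and using Fourier–Motzkin elimination, each of the following operations gives complexity polynomial in the number and total complexity of its arguments: Boolean combinations, sums, minima, affine substitutions, and minimization over one variable. The time needed is polynomial in the same sense.

We call a quantity *small* if it is $2^{(\log n)^{O(1)}}$. The constant may depend on the bounded parameters and on the constants in the hypotheses. A pair $(H,B)$ is *tame* if all its value functions have small complexity.

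We shall often use the following *gluing rule*. Suppose that $H$ is a union of edge-disjoint graphs that meet only in a bounded set $B'\supseteq B$, each of them tame with its vertices in $B'$ as terminals. Then $(H,B)$ is tame. Indeed, decide which graph supplies the parent of each vertex in $(B'\setminus B)\cup S$, and add the value functions. Then minimize over these decisions and over the values on $B'\setminus B$.

**Lemma 4.4.** *If $Y\subseteq\mathbb R^d$ has complexity at most $M$, then every inclusion-minimal family describing $Y$ has at most $d(M+1)^d$ members.*

*Proof.* For a point $y$, let $K_y$ be the cone of vectors $r$ with $y+\eta r\in Y$ for all sufficiently small $\eta>0$. Let $L_y$ be the subspace $\{r:K_y+r=K_y\}$. We claim that a family describes $Y$ if and only if every flat $y+L_y$ is an intersection of some of its members.

Suppose that the family describes $Y$, and let $r$ be parallel to all members containing $y+L_y$. Given a vector $\rho$, take a long $\ell\in L_y$ that is parallel to none of the other members through $y$. The directions $\rho+\ell$ and $\rho+r+\ell$ have equal signs for all members through $y$. Thus $\rho\in K_y$ if and only if $\rho+r\in K_y$. So $r\in L_y$, as required.

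Conversely, under the condition on flats, a sign class lies in $y+L_y$ for each of its points $y$. Membership in $Y$ is then locally constant along every segment in the class, and hence constant on the class.

By the claim there are at most $(M+1)^d$ such flats, and $d$ members suffice to cut out each one. □

**Lemma 4.5.** *Let boundedly many functions $F(x,\pi)$ be attached to each node of a rooted tree with polynomially many nodes and height $O(\log n)$. Suppose that each is obtained from the functions at the children and from given functions of small complexity in boundedly many rounds. A round forms sums or minima of polynomially many functions, or minimizes over a coordinate of $x$. If all slices $F(\cdot,\pi)$ have small complexity, then so do the functions $F$.*

*Proof.* Let $M$ be a small bound for the slices and the given functions. Going up the tree, we maintain a partition of the parameter space into cells. Over each cell, every function already treated agrees with one of complexity at most $d(M+1)^d$, where $d$ bounds the dimension of the epigraphs.

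Over one cell, all functions of the next level are described by a family $\mathcal A$ of $(nM)^{O(1)}$ hyperplanes. Project the sign classes of $\mathcal A$ to the parameter space, and subdivide this cell by $(nM)^{O(1)}$ hyperplanes that describe the projections. Within a subcell, the same sign vectors of $\mathcal A$ occur over every $\pi$. Hence a subfamily that describes one slice of a function describes the function over the whole subcell. Lemma 4.4 now restores the invariant.

Each level multiplies the number of cells by $(nM)^{O(1)}$. Altogether we use $(nM)^{O(\log n)}$ hyperplanes, and they describe every $F$. □

**Lemma 4.6.** *Consider a chain function*
$$C(y_0,y_L)=\min_{y_1,\dots,y_{L-1}}\ \sum_{i=1}^{L-1}g_i(y_i)+\sum_{i=1}^{L}\varphi_i(y_i-y_{i-1}),$$
*where all terms are lower semicontinuous and piecewise linear, and the feasible set is bounded for fixed $y_0,y_L$. Suppose that the $g_i$ have $N$ breakpoints in total and that each $\varphi_i$ is convex with $O(1)$ breakpoints. Then $C$ has complexity $(N+L)^{O(1)}$, and $C(\cdot,y_L)$ has at most $(N+1)L^{O(1)}$ pieces.*

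*Proof.* The objective is submodular, so it has a least minimizer whenever it is feasible. Let $y,y'$ be least minimizers for two pairs of end values. Then
$$y_i\le y_i'\ \text{ and }\ y_l\le y_l'\quad\Longrightarrow\quad y_j\le y_j'\ \text{ for } i<j<l.\tag{4.1}$$
Indeed, replacing $y,y'$ on $[i,l]$ by their pointwise minimum and maximum does not increase the total cost, so both remain minimizers.

The *itinerary* of a least minimizer records the outcomes of the tests $y_i\ge\theta$ and $y_i>\theta$ for all breakpoints $\theta$ of each $g_i$. No three tests realize all eight outcomes. Tests at the same index are nested, and at three distinct indices (4.1) forbids having both $010$ and $101$. By Sauer's lemma [16], there are $O(N^2+1)$ itineraries. For fixed $y_L$, the least minimizer is monotone in $y_0$. Then there are at most $2N+1$ itineraries, each used on an interval.

Fix an itinerary. Replace each $g_i$ by its affine formula on the closure of the selected interval or point, and by $\infty$ elsewhere. The resulting convex function $C'$ is at least $C$, with equality wherever this itinerary is used. It remains to show that $C'$ has complexity $L^{O(1)}$.

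If no $y_i$ of an optimal solution is at an endpoint of its interval, the interval constraints can be dropped. The value is then an affine function plus an infimal convolution of $L$ convex functions evaluated at $y_L-y_0$, which has $O(L)$ pieces. Otherwise, the same argument applies before the first and after the last $y_i$ that is at an endpoint. The cost between these two indices is determined by the indices and the endpoints. Thus $C'$ takes its values from $O(L^4)$ affine functions. It is convex, and its domain is given by bounds on $y_0$, $y_L$ and $y_L-y_0$. The claim follows. □

### 4.3 Two basic configurations

A *tree system* consists of a tree $T$ on at most $n$ vertices with the following data. Each edge carries $\chi_e$ and $\psi_e$. Each vertex carries lower semicontinuous functions $g_v^0(y,\pi)$ and $g_v^1(y,\pi)$ of small complexity, where $\pi$ is a parameter vector of bounded dimension. In a *free* system, every $\psi_e$ is replaced by zero.

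A *part* $K$ is a subtree with one or two designated leaves, its *ends*, such that every other (*inner*) vertex has all its $T$-neighbours in $K$. For a set $S$ of ends, let $F_K^S(x,\pi)$ be the least cost of assigning nonnegative values, equal to $x$ at the ends, and choosing parents, where:

- each edge pays $\psi_e$;
- each vertex in $S$ chooses a parent in $K$ and pays $\chi_e$;
- each inner vertex either chooses a parent in $K$ and pays $\chi_e+g_v^0$, or pays $g_v^1$.

In all systems below, the feasible values are bounded for fixed $x$ and $\pi$.

Cut a part at a centroid of its inner vertices. If it has two ends, also cut it at the vertex nearest to this centroid on the path between the ends. The resulting parts have at most half as many inner vertices. Hence Lemma 4.5 gives:
$$\text{if all slices }F_K^S(\cdot,\pi)\text{ have small complexity, then so do all }F_K^S.\tag{4.2}$$

A *spine* $v_0\dots v_L$ of $K$ is the path between its two ends, or a path from its only end to a leaf of $T$. The one-ended parts hanging from the spine are its *branches*. A *core* is the part between two spine vertices or, if $K$ has one end, the part beyond a spine vertex. It may be empty. A *rule* for a spine vertex states that its parent is the previous spine vertex, the next one, or neither. Consider the following property.

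$(*)$ *For every $\pi$, $K$, $S$ and spine, $F_K^S(\cdot,\pi)$ is the minimum of $n^{O(1)}$ candidates. A candidate replaces the cost of one core by a function of its end values that has small complexity, and prescribes rules for all spine vertices that are not inner vertices of the core.*

If the rule of an end of the core points into the core, the replacement function includes the cost of that parent.

**Lemma 4.7.** *If a tree system satisfies $(*)$, then all $F_K^S$ have small complexity. Every free system satisfies $(*)$.*

*Proof.* By (4.2), we may fix $\pi$. Under a given rule, a spine vertex and its branches contribute a function of one variable. It is a minimum of at most $n$ sums, each formed from $g_v^0$ or $g_v^1$ and functions of the branches. So outside its core, a candidate consists of chain functions.

For a one-ended $K$, let $\mu(K)$ be the largest number of pieces of its functions. Choose the spine by always entering a largest subtree, so that each branch $K'$ has at most half the size of $K$. A sum or minimum of $r$ univariate functions with $N$ pieces in total has $O(rN)$ pieces. Apply the second bound of Lemma 4.6, with a dummy last variable attached at zero cost. For a small $M$ independent of $K$, we get
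$$\mu(K)\le n^{O(1)}\Big(M+\sum_{K'}\mu(K')\Big).$$
Thus $\mu(K)\le Mn^{O(\log n)}$. For a two-ended $K$, each candidate combines two chain functions with the function of the core. The first bound of Lemma 4.6 completes the proof of the first assertion.

In a free system, an edge that is not used as a parent edge costs nothing. Let the core run from the first to the last unused spine edge, or from the first one onwards if $K$ has one end. If all spine edges are used, let it be empty. With these extreme edges kept unused, the optimal cost of the core is a constant. On either side of the core, every edge is used and no vertex has two parents, so the edges point away from one vertex. This leaves $n^{O(1)}$ choices of rules. □

The next proposition is the central step.

**Proposition 4.8.** *Let $H$ be the union of a tree $T$ and graphs $\Gamma_v$, $v\in V(T)$. Suppose that $\Gamma_v$ meets $T$ only in $v$, and that distinct $\Gamma_v$ share only one vertex $z\notin V(T)$. If every $(\Gamma_v,\{v,z\})$ is tame, then $(H,\{z,v',v''\})$ is tame for all $v',v''\in V(T)$.*

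*Proof.* Let $p$ be the value of $z$. Let $g_v^1(y,p)$ and $g_v^0(y,p)$ be the value functions of $\Gamma_v$ with and without the demand that $v$ has a parent. If $z$ needs a parent, try each vertex $v^*$ in turn and add this demand to both functions of $v^*$.

This defines a tree system with parameter $p$. A part $K$ corresponds to the graph $H_K$ formed by $K$ and the $\Gamma_v$ of its inner vertices. The terminals of $H_K$ are $z$ and the ends of $K$. By gluing and Lemma 4.7, it suffices to verify $(*)$.

*Part 1: the replacement function.* Let $J$ be a part with end values $x$, in which $v^*$ is not inner. For $v\in V(J)$, put
$$\theta_v=\min\big\{p,\ \min_\beta\,(x_\beta+c(P_{\beta v}))\big\},$$
where $\beta$ ranges over the ends and $P_{\beta v}$ is the path in $J$. Consider the free system on $J$ with parameters $(p,x)$, in which $g_v^0$ and $g_v^1$ are changed to $\infty$ for $y>\theta_v$. Let $R_J^S(x,p)$ be its optimal cost for end values $x$, or $\infty$ if some end has $x_\beta>\theta_\beta$. By Lemma 4.7, $R_J^S$ has small complexity.

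We claim that $R_J^S\ge F_J^S$. Extend a solution $h$ for $R_J^S$ by optimal solutions in the graphs $\Gamma_v$. Then $h\le p$ everywhere. Put $\lambda_e=c_e$ on $J$, and $\lambda_{uu'}=\max\{c_{uu'},|h(u)-h(u')|\}$ on the other edges. A path from an end that runs in $J$ and then stays in one $\Gamma_v$ satisfies the inequality of Lemma 4.2(b), because $h(v)\le\theta_v$. This includes the paths that end at $z$. Paths that start at $z$ or continue through $z$ then satisfy it because $h\le p$. Lemma 4.2(b) proves the claim.

On the other hand, a solution on $H_J$ with all values at most $p$ and no stretched edge in $J$ satisfies $q(v)\le\theta_v$. So its cost is at least $R_J^S$.

*Part 2: the shape of an optimal solution.* Let $q$ be optimal on $H_K$, and let $v_0\dots v_L$ be a spine. Call a vertex *high* if its value exceeds $p$. The ancestors of a high vertex avoid $z$, so those of a high spine vertex run along the spine to an end. Hence the high spine vertices form an initial segment and, if $K$ has two ends, a final segment. Their rules change only a bounded number of times.

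Let $v_i,\dots,v_j$ be the remaining spine vertices, if there are any. Let $K_1$ be the part between $v_i$ and $v_j$, or beyond $v_i$ if $K$ has one end. All values on $H_{K_1}$ are at most $p$, so $v^*$ is not inner in $K_1$. The restriction of $q$ to $H_{K_1}$ is optimal for the set of ends that take their parents there.

Choose $i'\le j$ largest such that $v_i\dots v_{i'}$ is steep. If $K$ has two ends, choose $j'\ge i$ smallest such that $v_j\dots v_{j'}$ is steep. Then $i'\le j'$. On these steep paths, each vertex except the last can take its successor as its parent at no cost. So their rules also change only a bounded number of times.

Let $J$ be the core between $v_{i'}$ and $v_{j'}$, or beyond $v_{i'}$. Suppose that an edge of $J$ is stretched. By Lemma 4.3(a), it lies on a steep path in $H_{K_1}$ that starts at a terminal. No steep path leaves $z$, since all values are at most $p$. The path therefore starts at an end of $K_1$ and reaches the edge within $T$. It enters $J$ through the first or last spine edge of $J$, contrary to the choice of $i'$ or $j'$.

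Thus no edge of $J$ is stretched. Take all candidates whose rules change boundedly often and whose core uses a function $R_J^{S'}$. There are $n^{O(1)}$ of them. By Part 1, each is at least $F_K^S$, and one of them is at most the cost of $q$. This is $(*)$. □

**Proposition 4.9.** *Let $H$ consist of a path $T$ and edges from $T$ to a bounded set $X$. Then $H$ is tame when the terminals are $X$ and the endpoints of $T$.*

*Proof.* Try all choices of parents for the vertices of $X$ that need one, and cut $T$ at these parents. By gluing, we may assume that no vertex of $X$ needs a parent. The stars from the vertices of $T$ to $X$ then define a tree system, whose parameters are the values on $X$. By (4.2), we may fix these values.

Consider a subpath $J$ with end values $x\ge0$, together with the edges from its inner vertices to $X$. Let $Z_J(x)$ be the minimum of $\Psi$ over real inner values, and let $\delta^*$ be the greatest minimizer. Define $U_J(x)=Z_J(x)$ if the following test succeeds, and $U_J(x)=\infty$ otherwise:

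> Each inner vertex $v$ is reached by a path $P$ that starts at a terminal, contains no other terminal, and satisfies $\delta^*(u)\ge c(P[u,v])$ for all $u\in P$.

The function $U_J$ has three properties.

First, it has polynomial complexity. There are polynomially many such paths, so the test is a Boolean combination of polynomially many conditions $\delta^*(u)\ge\theta$. Such a condition holds exactly when the extra constraint $\delta(u)\ge\theta$ leaves the minimum of $\Psi$ unchanged. Both minima are chain functions, and Lemma 4.6 applies.

Second, $U_J\ge F_J^\emptyset$. If the test succeeds, put
$$h(v)=\max_P\min_{u\in P}\{\delta^*(u)-c(P[u,v])\}$$
for inner $v$, and $h=\delta^*$ on terminals. Then $0\le h\le\delta^*$. The predecessor of $v$ on a best path is a parent at no cost, so $\Xi(h)=0$. Now apply Lemma 4.2(a).

Third, equality holds if an optimal $q$ for $F_J^\emptyset(x)$ has positive inner values. By Lemma 4.3(b), $q$ costs $Z_J(x)$ and $q\le\delta^*$, and its paths of ancestors pass the test.

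Now take an optimal solution on any subpath. If it has inner vertices of value zero, cut at the first and the last of them. The cost between them is a constant, determined by these two vertices and by which of them take their parents there. At most two segments remain, and their inner values are positive.

From each end of such a segment, follow parents for as long as they move along the segment. On the two portions traversed, the optimal cost with these parents is a chain function. Any subpath $J$ left between them supplies no parent to its ends, so it costs $U_J$.

Hence each slice is a minimum of polynomially many candidates, each composed of boundedly many functions of polynomial complexity. □

### 4.4 Excluding the two minors

We define the *rank* of a graph recursively. The empty graph has rank $0$, and the rank of a graph is the largest rank of a component. A connected graph $C$ has rank at most $\rho+1$ if it has a nonempty induced subtree $T$ such that each component of $C-V(T)$ has rank at most $\rho$ and exactly one neighbour in $T$. The tree $T$ may be a single vertex.

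**Lemma 4.10.** *Graphs with no $\Delta_k$ minor have rank bounded in terms of $k$.*

*Proof.* We first note that ranks add. Let $Q$ be a connected induced subgraph of $C$. If each component of $C-V(Q)$ has one neighbour in $Q$ and rank at most $\rho$, then $C$ has rank at most $\operatorname{rank}(Q)+\rho$. This follows by induction on the rank of $Q$, using for $C$ the same tree as for $Q$.

The $2\times(2k+1)$ grid has a $\Delta_k$ minor. By [7, Theorem 1], a graph without this grid as a minor has a vertex colouring, with a number of colours bounded in terms of $k$, in which every 2-connected subgraph has a colour that occurs exactly once. Let $\rho_j$ be the largest rank of a subgraph using at most $j$ colours, so that $\rho_0=0$.

Root a connected subgraph with at most $j$ colours, and partition its vertices into the following cells:

- the root;
- for each block containing a cycle, that block without its vertex nearest to the root;
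- the components of the remaining vertices, which are trees.

Each cell is connected and has rank at most $1+\rho_{j-1}$, since we can delete the uniquely coloured vertex of a block. The cells form a rooted tree, in which each cell is attached to a single vertex of its parent.

A descending sequence contains fewer than $k$ cells of the second kind. Otherwise, cycles through the entry and exit vertices of these blocks give a $\Delta_k$ minor. No two cells of the third kind are consecutive. Therefore $\rho_j\le2k(1+\rho_{j-1})$. □

**Theorem 4.11.** *Fix $k$ and $\kappa$. If $H$ has neither a $\Delta_k$ minor nor a $D_k$ minor and $|B|\le\kappa$, then $(H,B)$ is tame.*

*Proof.* We use induction on the rank of $H-B$, for all $\kappa$ simultaneously. Rank zero is trivial. By gluing, assume that $H-B$ is connected and that no edge joins two terminals. Let $T$ be the tree from the definition of rank.

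Let $\Gamma_v$ be induced by $v$, $B$ and the components of $H-B-V(T)$ attached at $v$. By induction, $(\Gamma_v,B\cup\{v\})$ is tame. Root $T$, and let $H_v$ consist of the subtree at $v$ and all its graphs $\Gamma_u$. We show that every $(H_v,B\cup\{v\})$ is tame. Say that a subgraph *sees* a vertex of $B$ if it has an edge at that vertex. If $H_v$ sees at most one vertex, Proposition 4.8 applies. The other vertices $v$ form a subtree $T'$, which contains the root if it is nonempty.

Let $P$ be a descending path from $v$. For $u\in P$, let $\Gamma'_u$ consist of $\Gamma_u$ and, for all children $u'\notin P$ of $u$, the edge $uu'$ and the graph $H_{u'}$. Call a subpath *rich* if its graphs $\Gamma'_u$ together see two vertices of $B$ and contain a vertex outside $P\cup B$.

The path $P$ has fewer than $k\kappa^2$ disjoint rich subpaths. Otherwise $2k$ of them see the same two terminals. Group these into consecutive pairs. In each pair, contract the graphs $\Gamma'_u-B$ of the first subpath onto $P$, and keep one vertex outside $P\cup B$ adjacent to the second as a leaf. Contracting $P$ to one vertex per pair gives a $D_k$ minor.

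Scan $P$, and whenever the current subpath becomes rich, cut out its last vertex and start again. This removes boundedly many vertices and leaves subpaths that are not rich. Suppose that all $\Gamma'_u$ are tame. A remaining subpath whose graphs see at most one terminal is tame by Proposition 4.8. Any other has only direct edges to $B$ attached, and is tame by Proposition 4.9. By gluing, $H_v$ is then tame.

Call a vertex a *fork* if it has at least two children in $T'$. A fork on $P$ is a rich subpath by itself, so descending paths have boundedly many forks. Use a second induction on the largest number of forks on a descending path from $v\in T'$. Let $P$ run in $T'$ from $v$ to the first vertex that does not have exactly one child in $T'$. Each child off $P$ either lies outside $T'$ or is covered by this second induction. So all $\Gamma'_u$ are tame by gluing, and hence so is $H_v$.

Both inductions have bounded depth, the first by Lemma 4.10. Thus the final bound is small. □

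The decompositions above are needed only for the analysis. Since $\Delta_k$ is planar, graphs without this minor have bounded treewidth [15]. For such graphs, a binary tree decomposition of bounded width and height $O(\log n)$ can be found in polynomial time [2].

**Algorithm 4.12.**

**Input:** An instance of (1.1) on a graph with no $\Delta_k$ minor and no $D_k$ minor.

**Step 1:** Perturb the data as in Lemma 4.1.

**Step 2:** Find a tree decomposition as above. Add $s,t$ to all bags, and assign each edge to one bag containing its endpoints.

**Step 3:** From the leaves upwards, use the gluing rule to compute the value functions of the subgraph below each node, with the bag as terminals. Store each epigraph as a family of hyperplanes and a list of sign vectors. At each node, delete hyperplanes until each family is inclusion-minimal.

**Step 4:** Minimize at the root, with $q(t)=n\varepsilon$ and a parent required for every vertex except $s$. If the value is infinite, report infeasibility. Otherwise trace back an optimal tree.

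**Step 5:** Solve the linear program (3.1) for this tree with the original data.

**Output:** The length vector given by Lemma 3.1.

Correctness follows from Lemmas 3.1 and 4.1. By Theorem 4.11 and Lemma 4.4, every stored family is small, and so is the number of arithmetic operations. At each level, the new coefficients can be taken to be polynomials of bounded degree in boundedly many old ones. Their bit lengths grow by a constant factor per level, and hence by a polynomial factor in total. This proves Theorem 1.1(b).

## 5 Inverse eccentric vertex problem under the weighted $l_1$ norm: lower bounds

We return to unperturbed data and specify an edge by $(a,c,b;w)$. A *rigid* edge of length $\ell$ is $(\ell,\ell,\ell;0)$. The first two reductions start from Partition: given positive integers $\alpha_1,\dots,\alpha_r$ with sum $2A$, decide whether some of them sum to $A$.

**Theorem 5.1.** *The problem is NP-hard on minors of the graphs $\Delta_k$.*

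*Proof.* Put $v_0=s$ and $\Lambda=4A^2+1$. Use rigid edges $st$, $v_{i-1}v_i$ and $v_{i-1}u_i$ of lengths $A$, $\alpha_i$ and $0$. Add edges $u_iv_i$ with data $(0,\Lambda,\Lambda;\alpha_i/\Lambda)$. The graph is a minor of $\Delta_{r+1}$, and a length vector within the bounds is feasible exactly when $d_{\hat{\mathbf c}}(s,v_r)\le A$.

A subset of sum $A$ gives a solution of cost $A$, by shortening the corresponding edges $u_iv_i$ to zero. Conversely, take a solution of cost at most $A$, and let $J=\{i:\hat c_{u_iv_i}<\alpha_i\}$. Feasibility gives $\sum_{i\in J}\alpha_i\ge A$. The cost gives
$$A\ge\sum_{i\in J}\alpha_i(1-\alpha_i/\Lambda)>\sum_{i\in J}\alpha_i-1.$$
So the sum equals $A$. □

This is a form of the hardness on cacti known from [14]. In the next reduction, every cycle passes through $s$ or $t$.

**Theorem 5.2.** *The problem is NP-hard on subgraphs of the graphs $D_k$.*

*Proof.* Put $M=2A$, $Q=2M+1$, $W=r+1$ and $\Lambda=(r+2)Q$. Take a path $v_0y_1y_1'v_1\dots y_ry_r'v_r$ of rigid edges, in which $y_iy_i'$ has length $\alpha_i$ and all other edges have length $1$. Add:

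- at each of $v_0$ and $v_r$, a rigid edge to $t$ and a rigid pendant edge, both of length $M$;
- a rigid edge $sv_0$ of length $M+1$;
- for $0<i<r$, an edge $tv_i$ with data $(0,0,Q;2W)$;
- at each $y_i$ and $y_i'$, a pendant edge $(0,Q,Q;W)$ and an edge $(0,\Lambda,\Lambda;1/\Lambda)$ to $s$.

This is a subgraph of $D_{3r+1}$. In any feasible solution of (3.1), we have $q(v_0)=q(v_r)=M$ and $q\le q(s)\le Q$. The slacks
$$\sigma_i=q(v_{i-1})+1-q(y_i),\qquad\sigma_i'=q(v_i)+1-q(y_i')$$
are nonnegative. Let $\sigma$ be their sum, and put $K=W(2rQ-2M-2r)$. The edges of weights $W$ and $2W$ cost at least
$$2W\sum_{0<i<r}q(v_i)+W\sum_{i=1}^r\big(2Q-q(y_i)-q(y_i')\big)=K+W\sigma.$$
Each $y_i$ or $y_i'$ with parent $s$ costs at least $1-Q/\Lambda$ in addition.

Suppose that the total cost is at most $K+r$. Then $\sigma<1$, and at most $r$ of these vertices have parent $s$. None has a parent $v_j$, because its slack would then be $2$. So in each pair $y_i,y_i'$, exactly one vertex has parent $s$, and it is the parent of the other. Hence $q(y_i')-q(y_i)=\pm\alpha_i$. These integers sum to $\sum_i(\sigma_i-\sigma_i')$, whose absolute value is less than $1$. Thus they sum to zero.

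Conversely, given signs with $\sum_i\pm\alpha_i=0$, put $q(v_0)=M$ and $q(v_i)=q(v_{i-1})\pm\alpha_i$. Make all slacks zero, put $q(s)=Q$, and give $t$ and the leaves value zero. The higher of $y_i,y_i'$ has parent $s$ and is the parent of the lower. The parents of $v_i$ (for $i\ge1$), $v_0$ and $t$ are $y_i'$, $s$ and $v_0$, respectively. This solution costs at most $K+r$. □

These two theorems prove Theorem 1.1(a). Apex forests fall under part (b), because $\Delta_4$ and $D_4$ each contain two disjoint cycles. For the lower bound in (c), we show how a forest can read the digits of the value of the apex.

An *expression* on a rooted forest $R$ is a sum
$$\Phi(y,p)=\sum_{uv\in E(R)}\varphi_{uv}(y_u-y_v)+\sum_{v\in V(R)}\big(f_v(y_v)+g_v(y_v-p)\big).$$
All terms are continuous piecewise linear functions, with integer breakpoints and integer values at integers. Only the $\varphi_{uv}$ must be convex. Each $y_v$ is restricted to a finite union of intervals of nonnegative integers. The *size* is the total number of pieces and intervals. If $R$ is a tree, the *value* of the expression is its minimum over the non-root variables.

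Let $r\ge2$, $P=r^k$ and $N_j=r^{k-j}$. Write an integer $0\le p<P$ as $p=\sum_{j=1}^kd_jN_j$, with digits $0\le d_j<r$. Square brackets around a condition denote its indicator.

**Lemma 5.3.** *For $1\le j\le k$, there are tree expressions of size $O(3^jr^2)$ with the following values for all such $p$.*

(A) *Given an integer $\Theta\ge P$ and a table $\gamma:\{0,\dots,r-1\}^2\to\mathbb Z$, the root ranges over the numbers $\sigma\Theta$ with $0\le\sigma<r$, and the value is $\gamma(\sigma,d_j)$.*

(B) *Given $Y$, a sign and an integer function $f$ of a digit, the root $y$ ranges over $[0,Y]$, and the value is $\pm2d_jy+f(d_j)$.*

*Proof.* We first derive (B) for $j$ from (A) for $j$. Put $\Theta=\max\{P,Y\}$. Let $\varphi$ be convex, with $\varphi(0)=0$ and slope $2\sigma$ on $[(\sigma-1)\Theta,\sigma\Theta]$ for $0\le\sigma<r$. Give $y$ a child that is the root of an expression (A), joined to it by the term
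$$\varphi(\sigma\Theta-y)=\varphi(\sigma\Theta)-2\sigma y.$$
The table $\gamma(\sigma,d)=f(d)-\varphi(\sigma\Theta)+2rY[\sigma\ne d]$ gives the value $-2d_jy+f(d_j)$. For the other sign, use $[\sigma\ne r-1-d]$ and add $2(r-1)y$.

Next we derive (A) for $j$ from (B) for all $i<j$. Take a path of variables $y_0=\sigma\Theta,y_1,\dots,y_{j-1}$ in $[0,r\Theta]$. Let $\varphi_i$ interpolate $x^2/N_i$ at $0,N_i,\dots,(r-1)N_i$, with slopes $-1$ and $2r-1$ outside. Attaching two expressions (B), at $y_i$ and $y_{i-1}$, produces
$$\varphi_i(y_i-y_{i-1})-2d_iy_i+2d_iy_{i-1}+d_i^2N_i.$$
This is zero if $y_i-y_{i-1}=d_iN_i$, and at least $1$ otherwise. Multiply each of these terms by $2\max|\gamma|+1$.

Finally add $g(y_{j-1}-p)$, where
$$g(\sigma\Theta-\rho)=\gamma(\sigma,\lfloor\rho/N_j\rfloor)\qquad(0\le\sigma<r,\ 0\le\rho<N_{j-1})$$
and $g=0$ at all other integers. These arguments are distinct, and $g$ has $O(r^2)$ pieces. A minimizer has $y_{j-1}=\sigma\Theta+\sum_{i<j}d_iN_i$, so the value is $\gamma(\sigma,d_j)$.

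The sizes satisfy $s_j\le2\sum_{i<j}s_i+O(jr^2)$, which gives the stated bound. □

**Theorem 5.4.** *Unless ETH fails, the problem on apex forests cannot be solved in time $|I|^{o(\log|I|)}$.*

*Proof.* Under ETH, 3-colourability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ [8]. By adding isolated vertices, assume that $\nu=k^2$ with $k\ge2$. Split the vertices into $k$ groups of size $k$. Put $r=3^k$, so that $d_i$ encodes a colouring of group $i$.

*Part 1: an expression.* For each $i<j$, identify the roots of two expressions (A) with $\Theta=P$. The first has value $[\sigma\ne d_i]$. The second has value $0$ if $\sigma$ and $d_j$ properly colour the union of groups $i$ and $j$, and $1$ otherwise. Let $\Phi$ be the sum over all pairs. Its minimum is $0$ if the graph is 3-colourable, and at least $1$ otherwise.

The size of $\Phi$ is $2^{O(k)}$. Each level of the recursion multiplies $\Theta$ by $r$ and scales terms by a factor $r^{O(k)}$. So all numbers have $k^{O(1)}$ bits.

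Let $Y\ge P$ bound all allowed values. Replace the restrictions on $y_v$ by a large penalty in $f_v$ at the forbidden integers of $[0,2Y]$. By Remark 3.2, the minimum of $\Phi$ is unchanged when taken over the real polytope
$$0\le p\le P-1,\qquad y_v\ge0,\qquad y_v-p\le Y.\tag{5.1}$$

*Part 2: a network.* Choose levels $L_v\ge2Y$ that decrease by $2Y$ from parent to child in $R$. Let $\Lambda>\max_vL_v+2Y$. Add vertices $s,t,z$, and write $q(z)=p$ and $q(v)=L_v+y_v$.

Join $s$ to $z$ and to the roots by edges $(0,0,\Lambda;0)$. Join $z$ to $t$ by $(0,0,P-1;K_0)$, with $K_0$ chosen below. At each $v\in V(R)$, add a rigid pendant edge of length $L_v$ and a rigid edge to $z$ of length $L_v+Y$. These edges enforce (5.1).

Consider an edge of $R$ from a parent $u$ to a child $v$, and let $W$ exceed all slopes of $\varphi_{uv}$. Replace the edge by a path. The path has one edge $(0,\ell,\ell;W-\tau)$ for each piece of $\varphi_{uv}$ on $[-2Y,2Y]$, where $\ell$ is the width and $\tau$ the slope of the piece.

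All further vertices will be leaves or isolated vertices of $G-z$, so $G-z$ is a forest. Since $q(v)>q(z)$, the spanning tree path from $s$ to any $v\in V(R)$ avoids $z$. The replacement paths therefore belong to the spanning tree and are directed downwards. It is optimal to shorten the cheapest edges first, so such a path costs $\varphi_{uv}(y_u-y_v)-W(y_u-y_v)$ plus a constant.

On (5.1), each $f_v$ and $g_v$ is an affine function plus positive and negative multiples of hinges $(\cdot-\theta)^+$. Up to affine terms, we realize these hinges as follows, for any $K>0$.

1. A pendant edge $(0,L_v+\theta,L_v+\theta;K)$ at $v$ has least cost $K(\theta-y_v)^+$.

2. Join a new vertex to $v$ by a rigid edge of length $0$ and to $z$ by $(L_v+\theta,L_v+\theta,\Lambda;K)$. This costs $K(y_v-p-\theta)^+$.

3. Join a new vertex to $v$ by $(0,C_1,C_1;K)$ and to $z$ by $(0,C_2,C_2;K')$, with $C_1,C_2\ge\Lambda$. Its best value is zero, and the choice of its parent costs
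$$\min\{K(C_1-L_v-y_v),\ K'(C_2-p)\}.$$
For $K'=K$ and $C_1-C_2=L_v+\theta$, this equals $K(C_2-p)-K(y_v-p-\theta)^+$. For a small $K'=\eta>0$ and $\eta C_2=K(C_1-L_v-\theta)$, it is within $\eta P$ of $\eta C_2-K(y_v-\theta)^+$.

It remains to correct the linear part. Items 1 and 2 with extreme $\theta$ give positive multiples of $-y_v$ and $y_v-p$. The edge $zt$ gives $K_0p$, and a pendant edge $(0,P,P;K)$ at $z$ gives $K(P-p)$. Up to constants, nonnegative combinations of these produce every linear form.

Every point of (5.1) is feasible with the stated costs: put $q(s)=\Lambda$, and let $s$ be the parent of $z$ and of the roots. Choose $\eta$ so that the errors in item 3 total less than $1/4$. Then the optimum of the network is within $1/4$ of $\min\Phi$ plus a known constant.

The instance is built in time $2^{O(k)}$. An algorithm with running time $|I|^{o(\log|I|)}$ would therefore decide 3-colourability in time $2^{o(\nu)}$. □

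This completes the proof of Theorem 1.1.

## 6 Inverse eccentric vertex problem under the weighted $l_\infty$ norm and the bottleneck-type Hamming distance

Now let $G$ be an arbitrary connected undirected network. Put $\delta(v)=d_{\mathbf b}(v,t)$ and
$$q^*(v)=\max_P\ \min_{u\in P}\{\delta(u)-a(P[u,v])\},$$
where $P$ ranges over the paths from $s$ to $v$.

**Lemma 6.1.** *The problem (1.1) is feasible if and only if $q^*\ge0$. This can be tested, and a feasible solution found, in $O(m+n\log n)$ operations.*

*Proof.* A feasible solution of (3.1) has $q\le\delta$. It also has $q(u)\ge q(v)+a(P[u,v])$ along its tree path $P$ from $s$ to $v$. Hence $q^*\ge q\ge0$.

For the converse, compute $\delta$ by Dijkstra's algorithm. Extending a path along $uv$ changes its label from $y$ to $\min\{\delta(v),y-a_{uv}\}$. This map is monotone and never increases the label. So a second run of Dijkstra's algorithm, which settles the largest label first, computes $q^*$. It also gives a spanning tree with $q^*(pred(v))-q^*(v)\ge a_{pred(v)v}$. Since $q^*\le\delta$, every edge satisfies
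$$q^*(v)\ge\min\{\delta(v),q^*(u)-a_{uv}\}\ge q^*(u)-b_{uv}.$$
If $q^*\ge0$, then $q^*(t)=0$ and (3.1) is finite. Lemma 3.1 gives a feasible length vector. □

**Theorem 6.2.** *On every connected undirected network, the problem (1.1) can be solved in $O((m+n\log n)\log n)$ operations under the weighted bottleneck-type Hamming distance, and in $O((m+n\log n)^2)$ operations under the weighted $l_\infty$ norm.*

*Proof.* Under the Hamming distance, a value at most $\lambda$ is attainable exactly when the problem stays feasible after all edges with $w_e>\lambda$ are made rigid. Apply binary search to zero and the weights.

Under the $l_\infty$ norm, intersect $[a_e,b_e]$ with $[c_e-\lambda/w_e,\ c_e+\lambda/w_e]$ whenever $w_e>0$. The feasible values of $\lambda$, if there are any, form a closed half-line. If its endpoint $\lambda^*$ is positive, binary search over the $2m$ breakpoints locates it in an interval $(\lambda_1,\lambda_2]$ on which all bounds are affine.

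The test of Lemma 6.1 uses only additions, subtractions and comparisons. Following Megiddo [11], run it on affine functions of $\lambda$. Whenever a comparison has its root inside the current interval, test that root and shrink the interval. At the end, the answer is constant on the open interval. It is negative there, since $\lambda_1$ is infeasible and the feasible set is closed. Thus $\lambda^*=\lambda_2$. □

## 7 Conclusion and further research

Under the weighted $l_1$ norm, chains of triangles and double fans with leaves separate the NP-hard minor-closed classes from those on which we give a quasi-polynomial algorithm. Assuming ETH, superpolynomial time is already necessary on apex forests. Under the two bottleneck objectives, the problem is strongly polynomial on all undirected networks.

We have not determined which classes in Theorem 1.1(b) admit a polynomial algorithm. The exponent in our upper bound also does not match the lower bound of Theorem 5.4. Finally, our reductions use large numbers and unequal weights, so the boundary for the unweighted $l_1$ norm may be different.

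## References

[1] R.K. Ahuja and J.B. Orlin, Inverse optimization, *Oper. Res.* 49 (2001) 771–783.

[2] H.L. Bodlaender and T. Hagerup, Parallel algorithms with optimal speedup for bounded treewidth, *SIAM J. Comput.* 27 (1998) 1725–1746.

[3] D. Burton and P.L. Toint, On an instance of the inverse shortest paths problem, *Math. Program.* 53 (1992) 45–61.

[4] P.J. Carstensen, The complexity of some problems in parametric linear and combinatorial programming, Ph.D. thesis, University of Michigan, 1983.

[5] K. Gajjar and J. Radhakrishnan, Parametric shortest paths in planar graphs, In: Proceedings of FOCS, 2019; arXiv:1811.05115.

[6] D. Gusfield, Sensitivity analysis for combinatorial optimization, Ph.D. thesis, University of California, Berkeley, 1980.

[7] T. Huynh, G. Joret, P. Micek, M.T. Seweryn and P. Wollan, Excluding a ladder, *Combinatorica* 42 (2022) 405–432; arXiv:2002.00496.

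[8] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63 (2001) 512–530.

[9] V. Kolmogorov, T. Pock and M. Rolinek, Total variation on a tree, *SIAM J. Imaging Sci.* 9 (2016) 605–636.

[10] K.L. McMillan and D.L. Dill, Algorithms for interface timing verification, In: Proceedings of ICCD, 1992, pp. 48–51.

[11] N. Megiddo, Combinatorial optimization with rational objective functions, *Math. Oper. Res.* 4 (1979) 414–424.

[12] K. Mulmuley and P. Shah, A lower bound for the shortest path problem, *J. Comput. System Sci.* 63 (2001) 253–267.

[13] W. Nef, Beiträge zur Theorie der Polyeder, Herbert Lang, Bern, 1978.

[14] K.T. Nguyen and A. Chassein, Inverse eccentric vertex problem on networks, *Cent. Eur. J. Oper. Res.* 23 (2015) 687–698.

[15] N. Robertson and P.D. Seymour, Graph minors. V. Excluding a planar graph, *J. Combin. Theory Ser. B* 41 (1986) 92–114.

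[16] N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A* 13 (1972) 145–147.

[17] J. Tayyebi and M. Aman, Inverse eccentric vertex problem on trees, *Pac. J. Optim.* 14 (2018) 245–260.

[18] D.M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.* 26 (1978) 305–321.
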